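# THE NON-CONVEX FUSED LASSO WITHOUT SUBGRADIENTS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Bayram, Chen and Selesnick showed that the fused lasso with a mildly non-convex sparsity penalty is solved by total variation (TV) denoising followed by thresholding. Their proof, like those of the related convex results, transfers a subgradient from the first step to the second. We give a simpler proof, which evaluates the TV denoising cost at one perturbed signal and applies the triangle inequality. It requires neither subdifferential calculus nor convexity of the full cost. As a by-product, the two steps give a global minimizer for every penalty that has a threshold function.

***Index Terms***— Fused lasso, total variation denoising, proximity operator, non-convex penalty, elementary proof.

## 1. INTRODUCTION

Let $y\in\mathbb R^N$ be a noisy record of a signal that is both sparse and piecewise constant. Such a signal can be estimated by minimizing

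$$
C(x)=\frac12\|y-x\|_2^2+\lambda_1\,\mathrm{TV}(x)+\lambda_2\sum_{i=1}^N\phi(x_i), \tag{1}
$$

where $\mathrm{TV}(x)=\sum_{i=1}^{N-1}|x_i-x_{i+1}|$ and the weight $\lambda_1$ is non-negative. The choice $\phi(t)=|t|$ gives the fused lasso [9]. For that choice, Friedman et al. [4] found that two steps suffice.

(i) Compute the minimizer $\hat z$ of

$$
A(z)=\frac12\|y-z\|_2^2+\lambda_1\,\mathrm{TV}(z). \tag{2}
$$

(ii) Threshold $\hat z$, that is, compute the minimizer $\tilde x$ of

$$
B(x)=\frac12\|\hat z-x\|_2^2+\lambda_2\sum_{i=1}^N\phi(x_i). \tag{3}
$$

Bayram, Chen and Selesnick [3] extended this to a class of non-convex penalties, which shrink large samples less. Their theorem is the subject of this paper.

The proofs known to us follow a common plan. One writes subgradient optimality conditions for (2) and (3), describes $\partial\,\mathrm{TV}$, and uses the fact that thresholding preserves order to show that $\partial\,\mathrm{TV}(\hat z)\subset\partial\,\mathrm{TV}(\tilde x)$. The two conditions then add up to a first-order condition for (1), which is sufficient because $C$ is convex. Yu [10] isolated this kind of inclusion as a general criterion for convex functions; see also [1, Prop. 2.13]. A short verification for TV is given in [8, App. D.2], and a version for graphs in [5]. For the non-convex penalties of [3], the plan needs some extra care, since $\phi$ may have no subgradient in the sense of convex analysis until a quadratic is added to it.

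We keep the observation that thresholding preserves order, and replace the rest of the plan by one comparison. Given a competitor $x$ to $\tilde x$, we test the minimality of $\hat z$ against

$$
\hat z+\varepsilon\,(x-\tilde x). \tag{4}
$$

The textbook derivation of the variational inequality for a proximity operator uses $\hat z+\varepsilon(x-\hat z)$ instead (see e.g. [2, Ch. 12]). Moving $\hat z$ in the direction from $\tilde x$ to $x$ leads straight to an inequality between $C(x)$ and $C(\tilde x)$.

### Outline

Section 2 states and proves the theorem, and then removes its convexity hypothesis. Two small examples are worked out in Section 3, and Section 4 concludes.

## 2. A DIRECT PROOF OF THE TWO STEP PROCEDURE

Throughout, $y\in\mathbb R^N$ and $\lambda_1\ge0$ are arbitrary. The result to be proved is the following.

**Proposition 1** ([3, Prop. 1]). Let $\phi:\mathbb R\to\mathbb R$ and $\lambda_2\in\mathbb R$. Assume that, for some $0<\alpha<1$,

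$$
t\mapsto\frac\alpha2\,t^2+\lambda_2\,\phi(t)\quad\text{is convex.} \tag{5}
$$

Then the output $\tilde x$ of steps (i) and (ii) is the unique minimizer of $C$.

### 2.1. Preliminaries

Both steps are well defined. The cost $A$ is continuous, coercive and strictly convex, so it has a unique minimizer. For each $s\in\mathbb R$, the same is true of

$$
t\mapsto\frac12(s-t)^2+\lambda_2\,\phi(t), \tag{6}
$$

which is the function in (5) plus a quadratic with positive leading coefficient. Call its minimizer $T(s)$. Since $B$ is a sum of terms of the form (6), its unique minimizer is given by $\tilde x_i=T(\hat z_i)$.

The threshold function $T$ is non-decreasing. This is standard [6, Ch. 12], and the reason is short. In (6), $T(s)$ does at least as well as $T(s')$, and the same holds with $s$ and $s'$ exchanged. When these two inequalities are added, the penalties cancel and leave

$$
(s-s')\,\big(T(s)-T(s')\big)\ge0. \tag{7}
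$$

### 2.2. Proof of Proposition 1

Let $a=\hat z_i-\hat z_{i+1}$ and $b=T(\hat z_i)-T(\hat z_{i+1})$. Since $T$ is a non-decreasing function, either $b=0$ or $ab>0$. In both cases $|a-\varepsilon b|=|a|-\varepsilon|b|$ for all small $\varepsilon>0$. Summing over the finitely many $i$ gives, for all small $\varepsilon>0$,

$$
\mathrm{TV}(\hat z-\varepsilon\tilde x)=\mathrm{TV}(\hat z)-\varepsilon\,\mathrm{TV}(\tilde x). \tag{8}
$$

Now fix $x\in\mathbb R^N$ and put $d=x-\tilde x$. By (8) and the triangle inequality,

$$
\mathrm{TV}(\hat z+\varepsilon d)\le\mathrm{TV}(\hat z)-\varepsilon\,\mathrm{TV}(\tilde x)+\varepsilon\,\mathrm{TV}(x).
$$

As $\hat z$ minimizes $A$, it follows that

$$
\begin{aligned}
0&\le\frac{A(\hat z+\varepsilon d)-A(\hat z)}{\varepsilon}\\
&\le\langle\hat z-y,\,d\rangle+\lambda_1\big(\mathrm{TV}(x)-\mathrm{TV}(\tilde x)\big)+\frac\varepsilon2\|d\|_2^2\\
&=(C-B)(x)-(C-B)(\tilde x)+\frac\varepsilon2\|d\|_2^2 .
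\end{aligned}
$$

The equality holds because, by (1) and (3), $(C-B)(x)$ equals $\langle\hat z-y,x\rangle+\lambda_1\mathrm{TV}(x)$ plus a constant. Letting $\varepsilon\to0$, we obtain

$$
C(x)-C(\tilde x)\ \ge\ B(x)-B(\tilde x). \tag{9}
$$

The right side is positive for every $x\ne\tilde x$, so $\tilde x$ is the unique minimizer of $C$. □

The identity (8) is an instance of a classical property, the additivity of Choquet integrals on similarly ordered (comonotone) vectors [7]. The relevance of Choquet integrals to compositions of proximity operators was noted in [10].

### 2.3. The Condition on $\phi$

The hypothesis (5) served only to give (6) a unique minimizer. The same proof therefore yields more.

**Proposition 2.** Let $\phi:\mathbb R\to\mathbb R$ and $\lambda_2\in\mathbb R$ be such that (6) attains its minimum for each $s$ in the set $\{\hat z_1,\dots,\hat z_N\}$. Choose one minimizer $T(s)$ for each such $s$, and set $\tilde x_i=T(\hat z_i)$. Then $\tilde x$ is a global minimizer of $C$, and every global minimizer of $C$ minimizes $B$. In particular, if these scalar minimizers are unique, so is the minimizer of $C$.

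*Proof.* The derivation of (7)–(9) applies unchanged, and the right side of (9) is non-negative. Thus $\tilde x$ minimizes $C$. If $C(x)=C(\tilde x)$, then (9) forces $B(x)=B(\tilde x)$. □

The minimum of (6) is attained whenever $\lambda_2\phi$ is lower semi-continuous and bounded below. For every $\lambda_2>0$, this covers the log penalty $\ln(1+|t|)$ and the $\ell_0$ penalty. It also covers $\sqrt{|t|}$, which is given in [3] as a penalty that (5) excludes.

## 3. EXAMPLES

**Example 1.** We first take a penalty for which (5) fails. Let $y=(0,6)$, $\lambda_1=1$, $\lambda_2=4$ and $\phi(t)=\sqrt{|t|}$. The bound $|z_1-z_2|\ge z_2-z_1$ gives

$$
A(z)\ge5+\tfrac12(z_1-1)^2+\tfrac12(z_2-5)^2,
$$

with equality at $(1,5)$. Hence $\hat z=(1,5)$. For $s>0$, a negative $t$ does worse in (6) than $-t$, so we may write $t=r^2$ with $r\ge0$. For $s=1$ and $s=5$, the function (6) becomes, respectively,

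$$
\tfrac12+\tfrac12\,r\,(r^3-2r+8)\qquad\text{and}\qquad\tfrac{17}2+\tfrac12\,(r-2)^2(r^2+4r+2).
$$

The last factor in each expression is positive, so the unique minimizers are $T(1)=0$ and $T(5)=4$. By Proposition 2, the non-convex cost $C$ has the unique global minimizer $(0,4)$.

**Example 2.** When (6) has several minimizers, equal samples of $\hat z$ must be thresholded in the same way, as they are in Proposition 2. Let $y=(1,1)$, $\lambda_1>0$ and $\lambda_2=1/2$, with $\phi(0)=0$ and $\phi(t)=1$ otherwise. Then $\hat z=(1,1)$, and the minimizers of $B$ are the four points of $\{0,1\}^2$. The points $(0,0)$ and $(1,1)$ minimize $C$, with value $1$. At the other two points, $C$ equals $1+\lambda_1$.

## 4. CONCLUSION

The theorem of [3] follows from inequality (9): the excess cost of any signal over $\tilde x$ is at least as large in the full problem as in the thresholding problem. This inequality needs only the monotonicity of the threshold function and the test signal (4). It gives existence, global optimality and uniqueness together. The penalty $\phi$ cancels in both (7) and $C-B$, which explains why its convexity plays no part in the validity of the two step procedure.
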